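# The Limits of Generalized Wirtinger Flow: Spurious Minima in Gaussian Interferometric Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interferometric inversion asks for a signal in $\mathbb C^N$ given $M$ cross-correlations of its linear measurements. Generalized Wirtinger Flow (GWF) applies gradient descent to the least squares objective. It was claimed to recover all signals at once from $O(N\log N)$ cross-correlations of independent complex Gaussian sampling vectors. We determine, up to constants, how many such measurements are needed to remove the spurious local minima of the objective for all signals at once. Our results concern noiseless data with $M\ge C_0N\log N$, and hold with high probability. Order $N^{4/3}$ is necessary and sufficient within a fixed relative distance, at most $2/3$, of the solution. Order $N^{5/3}$ is necessary and sufficient on the whole space. Both are below the order $N^2$ that the restricted isometry property requires. We also show that for $M\le cN^{5/4}$, GWF with its spectral initialization and all sufficiently small step sizes fails on an open set of signals, which depends on the sampling vectors.

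## 1 Introduction

Let $a_m,b_m\in\mathbb C^N$ be the sampling vectors of two sensing processes. *Interferometric inversion* is the recovery of $z\in\mathbb C^N$, up to a global phase, from
$$d_m=a_m^*zz^*b_m,\qquad m=1,\dots,M.$$
Data of this form arise in passive radar and in interferometry. The case $a_m=b_m$ is phase retrieval.

Yonel and Yazici [1] extended Wirtinger Flow [2] to this problem. They assume a restricted isometry property (RIP) over rank-1, positive semi-definite matrices, and conclude that gradient descent converges from every point near the solution. Their Theorem 4.2 asserts this RIP for $O(N\log N)$ Gaussian measurements. Together, these statements would give one measurement system that serves every signal.

The proof of their Theorem 4.2 passes from a fixed signal to all signals by unitary invariance, and this step is not valid. The unit vector along $a_1+b_1$ contributes about $N^2/(4M)$ to the normalized lifted energy, so the RIP needs order $N^2$ measurements. This obstruction is known for rank-one measurements [3]. It defeats a sufficient condition, however, and leaves open whether the conclusion holds.

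In this paper we show that the conclusion fails, and we find the sample sizes at which its landscape version becomes true. Our key results give matching bounds on the distance from a signal to its spurious local minima, in the worst case over signals. They yield a local threshold $N^{4/3}$ and a global threshold $N^{5/3}$. We then place the spectral initialization inside a trap, so that GWF itself fails.

Section 2 gives the formulation and prior art. Section 3 states the theorems, Section 4 proves them, and Section 5 concludes. The lemmas are proved in Appendices A, B and C.

## 2 Problem Formulation and Prior Art

### 2.1 The Objective Function and the GWF Iterations

Throughout, all $a_m,b_m$ are independent with law $\mathcal N(0,I/2)+\mathrm i\,\mathcal N(0,I/2)$. The objective and the distance are
$$\mathcal J(y)=\frac1{2M}\sum_{m=1}^M|a_m^*(yy^*-zz^*)b_m|^2,\qquad \operatorname{dist}(y,z)=\min_\phi\|y-e^{\mathrm i\phi}z\|.$$
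GWF starts from $\rho_0=\sqrt{\lambda_0}\,v_0$, where $(\lambda_0,v_0)$ is the leading eigenpair of
$$\hat X=\frac1{2M}\sum_m(d_ma_mb_m^*+\bar d_mb_ma_m^*).$$
It then iterates $\rho_{k+1}=\rho_k-\mu_k\nabla\mathcal J(\rho_k)$ with the Wirtinger gradient.

**Definition 2.1.** A *second-order critical point* has zero gradient and a positive semi-definite real Hessian. Such a point $y$, or a local minimum $y$, is *spurious* if $\operatorname{dist}(y,z)>0$.

We write
$$\gamma=\sqrt{N/M},\qquad K=\frac{N^2}{2M},\qquad \theta=\frac{M^{3/2}}{N^2},\qquad \ell=\log M .$$
The letters $c,C$ denote positive absolute constants that may change between lines, and $C_0$ is a fixed large absolute constant. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the stated deterministic parameters.

### 2.2 Landscape Results for Rank-One Measurements

The RIP excludes spurious local minima for all signals at once [4, 5], but here it costs order $N^2$ measurements. We know of no better uniform bound for cross-correlations.

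For a *fixed* signal, nearly linear sample sizes suffice in related models. See [6, 7, 8] for phase retrieval; [7] also raises the question of uniformity. The closest work is by McRae [9], who treats real asymmetric rank-one measurements of a fixed low-rank matrix. He assumes upper isometry only on the tangent space at that matrix. Imposed at every matrix, this assumption again contains the rank-one RIP.

On the negative side, Liu, Wang and Wu [10] perturb along one sampling vector to break local convexity in real phase retrieval with $o(N\log N)$ samples. Our construction also starts from one measurement, but produces local minima at polynomially larger sample sizes. We borrow truncation and covering arguments from [2], and the use of the signal as a Hessian test direction from [6].

## 3 Theory of Spurious Minima in Interferometric Inversion

### 3.1 Matching Bounds on the Distance to a Spurious Minimum

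**Theorem 3.1** (Location of Spurious Points). *Let $M\ge N\log^{11}N$. W.h.p., for all $z\ne0$, every spurious second-order critical point $y$ is nonzero, and $\epsilon=\operatorname{dist}(y,z)/\|y\|$ satisfies*
$$\epsilon(1+\epsilon)^2\ge c\theta,\qquad \epsilon^2\le C(1+K).$$

*Proof.* See Section 4.2.

**Theorem 3.2** (Existence of Spurious Minima). *Let $C_0N\log N\le M\le N^{5/3}$, and let $\epsilon>0$ satisfy*
$$\epsilon(1+\epsilon)^2\ge C\theta,\qquad \epsilon\le c\,(M/N)^{1/4}.$$
*W.h.p. there is a nonempty open set of signals $z$, each having a spurious local minimum $y$ with $\epsilon/2\le\operatorname{dist}(y,z)/\|y\|\le2\epsilon$.*

*Proof.* See Section 4.3.

**Corollary 3.1** (Two Thresholds). *Let $M\ge C_0N\log N$ and $0<\epsilon_0\le2/3$. Each of the following holds w.h.p.*

1. *If $M\le c\epsilon_0^{2/3}N^{4/3}$, some $z$ has a spurious local minimum within distance $\epsilon_0\|z\|$. If $M\ge\max(C\epsilon_0^{2/3}N^{4/3},N\log^{11}N)$, no $z\neq0$ has a spurious second-order critical point within that distance.*
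2. *If $M\le cN^{5/3}$, some $z$ has a spurious local minimum. If $M\ge CN^{5/3}$, no $z\ne0$ has a spurious second-order critical point.*
3. *Let $M\ge CN^{5/3}$. For every $z\ne0$, every bounded set $B$, and every sufficiently small constant step (depending on the instance and $B$), gradient descent converges to a solution from almost every point of $B$.*

*Proof.* See Section 4.5.

### 3.2 Failure from the Spectral Initialization

**Theorem 3.3** (Failure of GWF). *Let $C_0N\log N\le M\le cN^{5/4}$. W.h.p. there are a nonempty open set of signals and a number $\bar\mu>0$, both depending on the sampling vectors, with the following property. For each signal $z$ in the set, $\lambda_0$ is simple, and for all step sizes $0\le\mu_k\le\bar\mu$,*
$$\operatorname{dist}(\rho_k,z)\ge c\sqrt{N/M}\,\|z\|\qquad\text{for every }k.$$

*Proof.* See Section 4.4.

**Remark.** We note the following.

1. Theorem 3.3 contradicts the joint conclusion of Theorems 4.1 and 4.2 of [1]. By Corollary 3.1, no replacement for the RIP can give convergence throughout a fixed relative neighborhood of every signal when $C_0N\log N\le M=o(N^{4/3})$.
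2. The data determine every signal in all of these ranges, by Lemma 4.1(b). The failure is one of optimization.
3. The construction has a simple picture. If $b_1^*z=0$, the first measurement vanishes on *two* hyperplanes, $b_1^*y=0$ and $a_1^*y=0$. The signal lies on the first, at distance $\epsilon$ from the second. We choose it so that the other measurements push $y$ along $b_1$ with force $\nu=\gamma\epsilon(1+\epsilon)$. This holds $y$ near the wrong hyperplane once $K\nu^4\gg\epsilon^2$, that is, once $\epsilon(1+\epsilon)^2\gg\theta$.

## 4 Proofs of Theorems 3.1, 3.2 and 3.3

### 4.1 Concentration Lemmas

For an index set $S$, let $A_S$ be the $2|S|\times N$ matrix with rows $a_m^*/\sqrt N$ and $b_m^*/\sqrt N$, $m\in S$. For a subspace $V$, put $\omega_m(V)=\|P_Va_m\|^2+\|P_Vb_m\|^2$. We call an index set $I$ *accurate for $V$* if
$$\Big|\frac1M\sum_{m\in I}(a_m^*x_1)\overline{(a_m^*x_2)}(b_m^*x_3)\overline{(b_m^*x_4)}-(x_2^*x_1)(x_4^*x_3)\Big|\le C\gamma$$
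for all unit vectors $x_1,\dots,x_4$, at least two of which lie in $V$.

**Lemma 4.1.** *Let $M\ge N\log N$.*

(a) *W.h.p., $\|A_SA_S^*-I\|\le C\big(\sqrt{|S|\ell/N}+|S|\ell/N\big)$ for all $S$.*

(b) *W.h.p., $\frac1M\sum_{m\ge2}|a_m^*Xb_m|^2\ge0.9\|X\|_F^2$ for all Hermitian $X$ of rank at most two.*

(c) *For fixed $V$ with $\dim V\le3$, the set $\{m:\omega_m(V)\le1/\gamma\}$ is accurate for $V$ with probability at least $1-e^{-20N}$. The same holds with $m=1$ omitted.*

*Proof.* See Appendix A.

**Lemma 4.2.** *Let $M\ge N\log^{11}N$. W.h.p. the following hold for every $V$ with $\dim V\le2$. If $L\ge1/\gamma$, at most $CN/L$ indices have $\omega_m(V)>L$. There is a set $\Lambda\supseteq\{m:\omega_m(V)>1/\gamma\}$, with $|\Lambda|\le C\gamma\ell^2N$, whose complement is accurate for $V$.*

*Proof.* See Appendix B.

### 4.2 Proof of Theorem 3.1

We work on the events of Lemmas 4.1(a,b) and 4.2. For large $N$ we have $\gamma\ell^5\le1$. The plan is to reduce the optimality conditions to scalar equations for a few large measurements, and then to analyze those equations.

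#### 4.2.1 The Optimality Conditions

Let $y$ be a spurious second-order critical point. Put $E=yy^*-zz^*$ and $\Delta=\|E\|_F$. Let $(u_m,v_m)$, $(p_m,q_m)$ and $(s_m,t_m)$ be the images under $A_{\{m\}}$ of $y$, $z$ and a test vector $h$. Define
$$\lambda_m=K(u_m\bar v_m-p_m\bar q_m),\qquad R=\frac1N\sum_m(\lambda_ma_mb_m^*+\bar\lambda_mb_ma_m^*),$$
$$H_m(h)=K|s_m\bar v_m+u_m\bar t_m|^2+2\operatorname{Re}(\bar\lambda_ms_m\bar t_m).$$
Expanding $\mathcal J(y+h)$ gives $Ry=0$ and $\sum_mH_m(h)\ge0$ for all $h$.

The last terms of the $H_m$ sum to $h^*Rh$. Also $z^*Rz=-\langle R,E\rangle=-2\mathcal J(y)$. Taking $h=z$ therefore gives
$$0.9\Delta^2\le K\sum_m|p_m\bar v_m+u_m\bar q_m|^2.\tag{1}$$
In particular $y\ne0$. We rescale and rotate so that $\|y\|=1$ and $\tau=z^*y\ge0$. Then $\epsilon=\|z-y\|$. Since $\Delta^2$ lies between $\frac12\|y-z\|^2\|y+z\|^2$ and twice that number,
$$c\epsilon(1+\epsilon)\le\Delta\le\epsilon(2+\epsilon).$$

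Take $\Lambda$ from Lemma 4.2 for $V=\operatorname{span}(y,z)$. By Lemma 4.1(a),
$$\|A_\Lambda A_\Lambda^*-I\|\le\varrho:=C\sqrt{\gamma\ell^3}\le C/\ell.$$
In (1), the indices outside $\Lambda$ contribute at most $C\|z\|^2$ by accuracy, and those in $\Lambda$ at most $CK\|z\|^2$. Hence $\epsilon^2\le C(1+K)$, which is the second claim.

Put $\eta=\sqrt\gamma\,\epsilon$ and $\zeta=\sqrt\gamma(1+\epsilon)$. If $\eta$ exceeds a fixed constant, then $\epsilon$ is large, so $K\ge c\epsilon^2$ and $\sqrt K\gamma^2\epsilon^3\ge c$. This gives the first claim, because $\sqrt K\gamma^2=1/(\sqrt2\,\theta)$. We may thus assume that $\eta$ and $\zeta$ are below any prescribed small constant. Note that $\gamma\Delta\le2\eta\zeta$ and $\gamma(1+\Delta)\le\zeta^2$.

Let $F_m=(\lambda_mv_m,\bar\lambda_mu_m)$. Accuracy turns the optimality conditions into
$$\|y-\tau z+A_\Lambda^*F_\Lambda\|\le C\gamma\Delta,\tag{2}$$
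$$0\le(1+C\zeta^2)\|h\|^2+2(\operatorname{Re}y^*h)^2-|z^*h|^2+\sum_{m\in\Lambda}H_m(h).\tag{3}$$

#### 4.2.2 Reduction to the Large Measurements

Let $S=\{m:\omega_m(V)>\ell/\gamma\}$, $T=\Lambda\setminus S$ and $w_m^2=|u_m|^2+|v_m|^2$. Then $|S|\le C\gamma N/\ell$, so
$$\|A_SA_S^*-I\|\le C\sqrt\gamma,\qquad \|A_TA_S^*\|\le\varrho,\qquad \sum_Sw_m^2\le1+C\sqrt\gamma.$$
On $T$ we have $Kw_m^2\le\gamma\ell$ and $|\lambda_m|\le\gamma\ell\Delta$. Consequently
$$\sum_TH_m(h)\le C\ell\zeta^2\|A_Th\|^2,\qquad \|F_T\|\le C\gamma\ell\Delta.$$

Let $h$ be the projection of $z$ onto $\ker A_S$. Then (3) gives $\|h\|^2\le C\ell$, and so
$$\|A_Tz\|\le C\sqrt\ell+C\varrho\|z\|\le C\ell^{3/2}.$$
It follows that $\sum_T|\lambda_m|\le CK\ell^3$ and $\|F_T\|^2\le C\gamma^2\ell^5\Delta\le C\gamma\Delta$. Using this bound for $\epsilon\ge1$, and the earlier one for $\epsilon\le1$, we get $\|F_T\|\le C\eta$.

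By (2), the vector $g=y-\tau z+A_S^*F_S$ satisfies
$$\|g\|\le C\eta,\qquad \|A_Sg\|\le C\gamma\Delta+\varrho\|F_T\|\le C\gamma\Delta.\tag{4}$$
Since $\|y-\tau z\|\le(1+\tau)\epsilon$, we also have $\|F_S\|\le C(1+\tau)\epsilon$. Define, for $m\in S$,
$$\xi_m=(u_m+\lambda_mv_m-\tau p_m,\ v_m+\bar\lambda_mu_m-\tau q_m),\qquad \beta_m=\|\xi_m\|.$$
Then
$$\xi=A_Sg+(I-A_SA_S^*)F_S,\qquad \|\xi\|\le C(1+\tau)\eta.\tag{5}$$

We now drop the index $m$ where possible, and all sums run over $S$. Indices with $w=0$ contribute nothing to $F$ or to the sums below. Put
$$\pi=\lambda\bar uv,\qquad \psi=w^2+2\operatorname{Re}\pi,\qquad \phi=\bar up+\bar vq.$$
Computing $y^*g$ gives
$$\Big|\tau^2-1-2\sum\operatorname{Re}\pi_m\Big|\le C\eta.\tag{6}$$

For any $\sigma=(s_m,t_m)_{m\in S}$, use $h=A_S^*(A_SA_S^*)^{-1}\sigma$ in (3). The terms from $T$ total at most $C\ell\zeta^2\varrho^2\|\sigma\|^2$. Hence
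$$0\le(1+C\zeta)\|\sigma\|^2+2\big(\operatorname{Re}(A_Sy)^*\sigma\big)^2-\tfrac12|(A_Sz)^*\sigma|^2+\sum H_m(h).$$
The choice $\sigma_m=\mathrm ic_m(u_m,v_m)$ with real $c_m$ gives
$$\tfrac12\Big|\sum c_m\phi_m\Big|^2\le\sum c_m^2(\psi_m+C\zeta w_m^2).\tag{7}$$
Supporting $\sigma$ on one index, and averaging over $\sigma$ and $\mathrm i\sigma$, gives
$$|\lambda|^2\le(4+K|u|^2)(4+K|v|^2).\tag{8}$$

By (7), $\psi\ge-C\zeta w^2$. Thus $\operatorname{Re}(w^2+\pi)\ge w^2/3$, and $|w^2+\pi|\ge\max(w^2/3,|\pi|/4)$.

Multiply the expressions for $\tau p$ and $\tau\bar q$ given by $\xi_m$, and use $p\bar q=u\bar v-\lambda/K$. This yields
$$\big|\lambda(w^2+\pi+\tau^2/K)-(\tau^2-1)u\bar v\big|\le(1+|\lambda|)w\beta+\beta^2.$$
Therefore
$$|\lambda||w^2+\pi|\le\tfrac12|\tau^2-1|w^2+(1+|\lambda|)w\beta+\beta^2.\tag{9}$$
Multiplying by $|uv|\le w^2/2$ gives
$$|\pi|\le\frac{|\tau^2-1|w^4}{4|w^2+\pi|}+C(w\beta+\beta^2).\tag{10}$$

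#### 4.2.3 The Overlap Satisfies $|\tau-1|\le C\eta$

Suppose first that $\tau\ge1$. If $\operatorname{Re}\pi>0$, then $|w^2+\pi|\ge w^2$. Thus (5), (6) and (10) give
$$\tau^2-1\le\tfrac23(\tau^2-1)+C\tau^2\eta,$$
and $\tau\le1+C\eta$.

Suppose next that $\tau<1$, and consider an index with $\operatorname{Re}\pi<0$. Since $(\bar up)(v\bar q)=|uv|^2-\pi/K$, we have
$$|\phi|\ge\max(|\bar up|,|\bar vq|,2|uv|).$$
The definition of $\xi_m$ gives
$$P_1:=\tau\bar up=|u|^2+\pi-e_1,\qquad P_2:=\tau v\bar q=|v|^2+\pi-e_2,\qquad |e_1|+|e_2|\le w\beta.$$
Hence
$$w^2\le2|uv|+\big||u|^2-|v|^2\big|\le3|\phi|+w\beta.$$
As $-2\operatorname{Re}\pi\le2w^2$, (6) gives $1-\tau^2\le6\sum|\phi_m|+C\eta$.

Choose signs $c_m$ with $|\sum c_m\phi_m|\ge\frac12\sum|\phi_m|$. Then (6) and (7) give $(\sum|\phi_m|)^2\le8\tau^2+C\zeta$. So $1-\tau^2\le17\tau+C\sqrt\zeta$, which forces $\tau\ge1/20$.

For the same indices, $\operatorname{Re}(P_1P_2)\ge\tau^2|uv|^2$ and $|\operatorname{Im}(P_1-P_2)|\le w\beta$. Therefore
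$$\operatorname{Re}P_1\operatorname{Re}P_2\ge\tau^2|uv|^2-w^2\beta^2/4.$$
Comparing the squares of $\operatorname{Re}(P_1+P_2)$ and $\operatorname{Re}(P_1-P_2)$, we find
$$|\psi|+3w\beta\ge\sqrt{(|u|^2-|v|^2)^2+4\tau^2|uv|^2}\ge\tau w^2.$$
If $\psi<0$, then $|\psi|\le\tau w^2/2$, and so $\tau w^2\le6w\beta$. For either sign of $\psi$, we obtain $\psi\ge\tau w^2-9w\beta$.

This last inequality is trivial when $\operatorname{Re}\pi\ge0$, so it holds on all of $S$. Summing it and using (6) gives $(1-\tau)(\tau-C\sqrt\gamma)\le C\eta$. Hence $1-\tau\le C\eta$.

#### 4.2.4 Completion of the Proof

We now have $\|\xi\|\le C\eta$ and $\|F_S\|\le C\epsilon$. Note that $\|F_m\|=|\lambda|w$.

If $w\ge6\beta$, (9) gives $|\lambda|w\le C(\eta w+\beta)$. If $w<6\beta$, (10) gives $|\pi|\le C\beta^2$. Multiplying (8) by $|\lambda|^2$ then shows
$$|\lambda|^2\le16+4Kw^2+K|\pi|\le C(1+K\beta^2).$$
In both cases,
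$$\|F_m\|\le C(\eta w_m+\beta_m+\sqrt K\beta_m^2).$$

Let $D=\{m\in S:K\beta_m^2>1\}$. Then
$$\|F_{S\setminus D}\|\le C\eta,\qquad \|F_D\|\le C\eta+C\sqrt K\|\xi_D\|^2.$$
Also $|D|\le CK\eta^2$, so Lemma 4.1(a) gives $\|A_DA_D^*-I\|\le C\gamma\eta\sqrt\ell$. Restricting (5) to $D$ and using (4),
$$\|\xi_D\|\le C\gamma\Delta+C\gamma\eta\sqrt\ell\,\epsilon+C\sqrt\gamma\,\eta\le C\gamma\Delta.$$
Finally,
$$\tau\epsilon\le\|y-\tau z\|+|1-\tau|\le C\|F_S\|+C\eta\le C\sqrt\gamma\,\epsilon+C\sqrt K\gamma^2\Delta^2.$$
Since $\gamma\to0$, this yields $1\le C\sqrt K\gamma^2\epsilon(1+\epsilon)^2$, which is the first claim. ∎

### 4.3 Proof of Theorem 3.2

We condition on $(a_1,b_1)$. Let $f=b_1/\|b_1\|$, and let $e$ be the normalized component of $a_1$ orthogonal to $f$. For a vector $y$, write $y_e=e^*y$ and $y_f=f^*y$. Put
$$\chi=\frac{a_1^*f}{a_1^*e},\qquad s=y_e+\chi y_f,\qquad K_1=\frac{|a_1^*e|^2\|b_1\|^2}{M}.$$
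W.h.p. $|a_1^*f|^2\le\log N$, and $\|a_1\|^2/N$ and $\|b_1\|^2/N$ are close to one. In our range of $M$, this implies
$$K_1\ge K,\qquad|\chi|\le\gamma,\qquad K_1|\chi|^2\le1.$$

For Hermitian matrices, define
$$G(X,Y)=\frac1M\operatorname{Re}\sum_{m\ge2}\overline{(a_m^*Xb_m)}\,a_m^*Yb_m,\qquad G(X)=G(X,X).$$
For a unit vector $x\perp e,f$, set
$$z=x+\epsilon e,\qquad Z=zz^*-xx^*,\qquad \nu=\gamma\epsilon(1+\epsilon).$$
Since $b_1^*z=0$,
$$2\mathcal J(y)=G(yy^*-xx^*-Z)+K_1|s|^2|y_f|^2.\tag{11}$$

**Lemma 4.3** (Choice of the Signal). *Let $C_0N\log N\le M\le N^{5/3}$ and $\epsilon>0$. There is an absolute $c_0>0$ such that w.h.p. some unit $x\perp e,f$ has the following properties. With $V=\operatorname{span}(x,e,f)$, for all Hermitian $X$ of rank at most two, Hermitian $Y$ with range in $V$, $g\in V$ and $h\in\mathbb C^N$:*

(P1) $|G(X,Y)-\langle X,Y\rangle|\le C\gamma\|Y\|_F\sqrt{G(X)}$;

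(P2) $G(gh^*+hg^*)\le\|gh^*+hg^*\|_F^2+0.1\|g\|^2\|h\|^2$;

(P3) $|G(Y,hh^*)-h^*Yh|\le0.1\|Y\|\|h\|^2$;

(P4) $G(Z,xf^*+fx^*)\ge c_0\nu$.

*Write $\Psi_g=G(xx^*,xg^*+gx^*)$. There is an absolute $c_1\in(0,1)$ such that, when $\epsilon=c_1\gamma/4$, we can also require*

(P5) $\Psi_f\ge4c_1\gamma$ *and* $|\Psi_e|+|\Psi_{\mathrm ie}|\le c_1\gamma/2$.

*Proof.* See Appendix C.1.

The trap is a sublevel set of a phase-invariant function. For a parameter $r>0$, let
$$d=\operatorname{dist}(y,x),\qquad\varphi=\operatorname{Re}(y_f\,y^*x),\qquad \mathcal V(y)=\frac{d^2}r+\frac{2|s|^2}\varphi-\varphi,$$
$$t=c_0\nu/6,\qquad \mathcal D=\{y:\ d\le1/2,\ \varphi>0,\ \mathcal V(y)\le-t\}.$$
Below, $\operatorname{grad}$ is the gradient for the real inner product, and $\mathcal J'(y)[w]$ is a directional derivative.

**Lemma 4.4** (Trapping Region). *Assume Lemma 4.1(b), (P1), (P2), (P4) and $\gamma(1+\epsilon)\le1$. For a large absolute $C_1$, suppose*
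$$\epsilon(1+\epsilon)^2\ge C_1\theta,\qquad C_1\nu\le r\le C_1^{-1}\min(1,\nu/\gamma^2).$$
*Then, for large $N$, $\mathcal D$ is compact with nonempty interior. Its points satisfy $d\le2r$ and $\operatorname{dist}(y,z)\ge\epsilon/2$. On its boundary, $\mathcal J'(y)[\operatorname{grad}\mathcal V]>0$.*

*Proof.* See Appendix C.2.

Take $r=C_1\nu$. The hypotheses of Theorem 3.2 imply those of Lemma 4.4. At a boundary point, moving along $-\operatorname{grad}\mathcal V$ enters $\mathcal D$ and lowers $\mathcal J$. A minimizer of $\mathcal J$ over $\mathcal D$ is therefore interior, and is a local minimum of $\mathcal J$.

We have $\operatorname{dist}(x,z)=\epsilon$ and $d\le2r=o(\epsilon)$, and $r$ is small. Thus $\operatorname{dist}(y,z)/\|y\|\in[0.9\epsilon,1.1\epsilon]$ on $\mathcal D$. By compactness, the strict boundary inequality persists, with the same $\mathcal D$, for all signals near $z$. ∎

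### 4.4 Proof of Theorem 3.3

Take $\epsilon=c_1\gamma/4$, choose $x$ satisfying (P1)–(P5), and let $r=C_2\gamma$ with $C_2$ large. Now $\nu$ has order $\gamma^2$. The condition $\epsilon\ge C_1\theta$ follows from $M\le cN^{5/4}$, so Lemma 4.4 applies.

We first show that $\rho_0$ lies in the interior of $\mathcal D$. Since $d_1=0$, we have $\langle\hat X,Y\rangle=G(zz^*,Y)$ for every Hermitian $Y$. Put $W=\hat X-zz^*$.

By (P3), $\|W\|\le0.1\|z\|^2$. So $\lambda_0$ is simple, and all other eigenvalues are at most $0.2$. By (P1) and (P2), $\|Wg\|\le C\gamma\|g\|$ for $g\in V$. In particular $\|\hat Xx-x\|\le C\gamma$. Hence $\lambda_0=1+O(\gamma)$ and, for a suitable phase, $\|\rho_0-x\|\le C\gamma$.

For $g\in\{e,\mathrm ie,f\}$, the eigenvalue equation and (P1) give
$$\operatorname{Re}g^*\rho_0=\operatorname{Re}(g^*z+g^*Wx)+O(\gamma^2)=\operatorname{Re}g^*z+\tfrac12\Psi_g+O(\gamma^2).$$
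By (P5), at $y=\rho_0$ we have
$$\varphi\ge\tfrac32c_1\gamma,\qquad |s|\le(c_1/2+o(1))\gamma\le\varphi/2.$$
Therefore $\mathcal V(\rho_0)\le C\gamma/C_2-\varphi/2<-t$. Since $\lambda_0$ is simple, the initialization stays interior for all signals near $z$.

By compactness there is $\delta>0$ such that $\mathcal J'[\operatorname{grad}\mathcal V]\ge\delta$ on the shell $\{y\in\mathcal D:\mathcal V\ge-t-\delta\}$, for all signals near $z$. A sufficiently small gradient step from the shell does not increase $\mathcal V$. A sufficiently small step from the rest of $\mathcal D$ cannot reach the boundary. All iterates thus remain in $\mathcal D$, at distance at least $\epsilon/3$ from the signal. ∎

### 4.5 Proof of Corollary 3.1

For item 1, apply Theorem 3.2 with $\epsilon=\epsilon_0/4$. Conversely, $\operatorname{dist}(y,z)\le\epsilon_0\|z\|$ implies $\epsilon\le3\epsilon_0\le2$. Theorem 3.1 then requires $\theta\le C\epsilon_0$.

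For item 2, apply Theorem 3.2 with $\epsilon=c(M/N)^{1/4}$. Conversely, Theorem 3.1 requires $\theta\le C(1+K)^{3/2}$, which fails for $M\ge CN^{5/3}$.

For item 3, $\mathcal J$ is coercive by Lemma 4.1(b). With a small step, all trajectories from $B$ stay in one compact set. Bounded gradient descent on a real-analytic function, with a sufficiently small constant step, converges to a critical point [11].

Modify $\mathcal J$ outside a large ball so that its Hessian is bounded. For a $C^2$ function with Hessian norm at most $L$ and step below $1/L$, the initial points converging to a critical point with a negative Hessian eigenvalue form a null set [12]. Item 2 completes the proof. ∎

## 5 Conclusion

For Gaussian cross-correlations and all signals at once, spurious minima disappear at order $N^{4/3}$ near the solution and at order $N^{5/3}$ everywhere. The RIP therefore asks for more measurements than the landscape needs, while $N\log N$ is too few even for GWF with its own initialization and small steps.

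We have not determined the leading constants or a rate of convergence. We do not claim that the exponent $5/4$ in Theorem 3.3 is optimal. Item 3 of Corollary 3.1 concerns almost every starting point, and need not cover the spectral initialization of every signal.

## A Proof of Lemma 4.1

**(a)** Let $|S|=k$. For a fixed unit vector $v$, $\|A_S^*v\|^2$ is an average of $N$ independent standard exponentials. Bernstein's inequality [13] and a $1/4$-net in $\mathbb C^{2k}$ give the stated bound with failure probability at most $M^{-2k}$. Sum over the at most $M^k$ sets, and then over $k$.

**(b)** Let $\|X\|_F=1$ and $r_m=a_m^*Xb_m$. Then $\mathbb E|r_m|^2=1$ and $\mathbb E|r_m|^4\le4$, so $\mathbb E\min(|r_m|,10)^2\ge0.96$. By Hoeffding's inequality, the empirical average is at least $0.95$ with probability $1-e^{-cM}$.

The matrices in question have a $\delta$-net of size $(C/\delta)^{CN}$. Since $M/N\to\infty$, the bound holds on the whole net for any fixed $\delta$.

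The function $\min(|\cdot|,10)^2$ is $20$-Lipschitz. W.h.p. both sample covariance matrices have bounded norm, so $\frac1M\sum|a_m^*Yb_m|\le C\|Y\|_*$ for all $Y$. A small fixed $\delta$ now extends the bound off the net.

**(c)** By multilinearity, it suffices to take two arguments from an orthonormal basis of $V$ and the other two from a $1/4$-net of the sphere. There are $e^{O(N)}$ such choices.

Each truncated summand $U$ is a product of two factors. One is bounded by $1/\gamma$ and has bounded fourth moment. The other is a product of two standard complex Gaussians. Cauchy–Schwarz gives
$$\mathbb E|U|^j\le Cj!\,(2/\gamma)^{j-2},\qquad j\ge2.$$
Bernstein's inequality bounds the probability of a deviation $C\gamma$ by $e^{-C'M\gamma^2}=e^{-C'N}$, where $C'$ grows with $C$.

Truncation changes the mean by $O(\gamma)$, since $\mathbf 1\{\omega_m>1/\gamma\}\le\gamma\omega_m$. Omitting $m=1$ changes it by $O(1/M)$. A union bound completes the proof. ∎

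## B Lemma for Theorem 3.1: Proof of Lemma 4.2

If a set $S$ of $k$ indices has $\omega_m(V)>L$, Lemma 4.1(a) gives
$$kL\le2N\|A_S\|^2\le C(N+k\ell).$$
Since $L\ge1/\gamma\ge\ell^5$, it follows that $k\le CN/L$.

Fix a $1/2$-net of the sphere with at most $5^{2N}$ points. W.h.p., Lemma 4.1(c) holds for the span of every pair of net points.

Expand each vector of an orthonormal basis of $V$ as $\sum_{j<J}c_jx_j$ plus a remainder. Here the $x_j$ are net points, $0\le c_j\le2^{-j}$, $J=\lceil10\ell\rceil$, and the remainder has norm at most $2^{-J}$. The remainders contribute $O(\gamma)$ to every average, because $\|a_m\|^2,\|b_m\|^2\le CM$.

Let $\Lambda$ be the union of the sets $\{m:\omega_m(V')>1/\gamma\}$, over $V'=V$ and all spans $V'$ of two net points used in the expansions. Then $|\Lambda|\le C\gamma\ell^2N$, and $\|A_\Lambda\|\le C$.

For one such span $V'$, delete the remaining indices of $\Lambda$ from its accurate set. This changes each average by at most $N\|A_\Lambda\|^2/(\gamma M)\le C\gamma$. Hence $\Lambda^c$ is accurate for each of these spans. Summing the geometric series shows that it is accurate for $V$. ∎

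## C Lemmas for Theorems 3.2 and 3.3

All sums in this appendix run over $m\ge2$.

### C.1 Proof of Lemma 4.3

Fix a set of $\lceil e^{N/10}\rceil$ unit *candidates* in $\{e,f\}^\perp$ with pairwise inner products of modulus at most $1/2$. Random choice gives such a set. Call a unit vector $g$ *regular* if
$$\frac1M\sum(|a_m^*g|^8+|b_m^*g|^8)\le50,\qquad \max_m(|a_m^*g|^2+|b_m^*g|^2)\le3\ell.$$
A fixed vector is regular with probability $1-O(1/M)$. Thus, w.h.p., $e$, $f$ and half of the candidates are regular. Also, Lemma 4.1(c) holds for $\operatorname{span}(x,e,f)$ for every candidate $x$.

**Properties (P1)–(P3).** Let $x$ be a regular candidate, and let $\Lambda=\{m\ge2:\omega_m(V)>1/\gamma\}$. Outside $\Lambda$, accuracy gives all three estimates with relative error $O(\gamma)$. For (P1) we also use $\|X\|_F\le C\sqrt{G(X)}$.

Regularity gives $\sum\omega_m^4\le CM$, so $\frac1M\sum_\Lambda\omega_m^2\le C\gamma^2$. Cauchy–Schwarz then bounds the contribution of $\Lambda$ to (P1) by $C\gamma\|Y\|_F\sqrt{G(X)}$.

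Moreover, $|\Lambda|\le C\gamma^4M=C\gamma^2N$, so $\|A_\Lambda\|\le C$. Therefore
$$\frac1M\sum_\Lambda\omega_m(|a_m^*h|^2+|b_m^*h|^2)\le C\ell\gamma^2\|h\|^2\le\frac{C}{C_0}\|h\|^2.$$
This gives (P2) and (P3) when $C_0$ is large.

**Three Gaussian processes.** Consider $G(Y_x,xg^*+gx^*)$, indexed by the candidates $x$, in the three cases
$$(Y_x,g)=\Big(\frac Z{\epsilon(1+\epsilon)},f\Big),\qquad(xx^*,f),\qquad(xf^*+fx^*,e).$$
Condition on the components of the sampling vectors orthogonal to $g$. Each process is then centered Gaussian, with variance at most $C/M$ at regular candidates. Its increment variances are at least
$$\frac1{2M^2}\sum|q_m(x)-q_m(x')|^2,\qquad q_m(x)=(a_m^*Y_xb_m)(b_m^*x).$$

In each case, $\mathbb E|q_m(x)-q_m(x')|^2\ge1/2$ for distinct candidates. In the first case, the terms containing $a_m^*e$, $e^*b_m$ and their product are orthogonal. The first and last of them contribute
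$$\frac{2\epsilon^2(1-|x^*x'|^2)+\epsilon^4\|x-x'\|^2}{\epsilon^2(1+\epsilon)^2}\ge\frac12 .$$
In the second case the expectation is at least $4-2|x^*x'|(1+|x^*x'|^2)$. In the third it is at least $2(1-|x^*x'|^2)$.

The fourth moments of $q_m$ are bounded. The Paley–Zygmund and Chernoff inequalities therefore make each increment variance at least $c/M$, with probability $1-e^{-cM}$. A union bound covers all pairs.

We use two standard facts about $n$ centered Gaussian variables [13]. If their increment variances are at least $\delta^2$, their expected maximum is at least $c\delta\sqrt{\log n}$ (Sudakov). If their variances are at most $v$, their maximum deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2v)}$.

It follows that, over any $e^{c'N}$ regular candidates chosen without using the $g$-components, each process has maximum at least $c\sqrt{c'}\,\gamma$ with conditional probability $1-o(1)$. The first process gives (P4).

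**Property (P5).** Form $\lceil e^{N/30}\rceil$ disjoint groups of regular candidates, each of that size. Maximize the second process in each group. By Markov's inequality, w.h.p. at least half of the maximizers satisfy $\Psi_f\ge4c_1\gamma$, for an absolute $c_1$. This selection does not use the $e$-components.

Retain $\lceil e^{c_2N}\rceil$ of these maximizers. Conditionally, $\Psi_e$ and $\Psi_{\mathrm ie}$ are centered Gaussians of variance at most $C/M$. For $c_2$ small, a union bound gives $|\Psi_e|+|\Psi_{\mathrm ie}|\le c_1\gamma/2$ for all retained candidates.

Maximize the third process over them, obtaining a value at least $c\gamma$. By (P1),
$$G(Z,xf^*+fx^*)=\epsilon\,G(xf^*+fx^*,xe^*+ex^*)+O(\epsilon^2\gamma)\ge c\nu.$$
Thus (P4) holds as well, after decreasing $c_0$. ∎

### C.2 Proof of Lemma 4.4

**The geometry of $\mathcal D$.** Rotate $y\in\mathcal D$ so that $y_x=x^*y>0$, and put $h=y-x$. We have $\varphi\ge t$, $2|s|^2\le\varphi^2$, and
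$$d^2/r\le\varphi\le y_x|y_f|\le2d.$$
Hence $d\le2r$, $\varphi\le4r$ and $0.9\le y_x\le1.1$. So $\mathcal D$ is compact, $\mathcal V$ is smooth near it, and $\mathcal V=-t$ on its boundary. The point $x+\frac r2(f-\chi e)$ is interior.

Also $|y_e|\le|s|+|\chi||y_f|\le|y_f|$. Therefore
$$\operatorname{dist}(y,z)\ge\max(|y_f|,\epsilon-|y_e|)\ge\epsilon/2.$$

Now let $y$ be a boundary point, and put $\alpha=2|s|^2/\varphi^2\le1$. Then $(1-\alpha)\varphi=d^2/r+t$, and
$$w:=\operatorname{grad}\mathcal V=\frac2rh+g,\qquad g=\frac{4s}\varphi(e+\bar\chi f)-(1+\alpha)(y_xf+y_fx).$$
Here $g\in V$ and $\|g\|\le C$. Put
$$X=yy^*-xx^*,\qquad\Gamma=\sqrt{G(X)},\qquad B(v)=G(X-Z,yv^*+vy^*).$$
By (11), $\mathcal J'(y)[w]=\frac2rB(h)+B(g)+B_1$, where
$$B_1=K_1\operatorname{Re}\big(|y_f|^2\bar s\,(e+\bar\chi f)^*w+|s|^2\bar y_f\,f^*w\big).$$

**The term $B_1$.** Let $Q=K_1|y_f|^2|s|^2/\varphi$. Substituting $w$ and dropping nonnegative terms,
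$$B_1\ge4Q-2.2K_1|\chi||y_f|^2|s|-4|\chi|Q-2.42Q.$$
The second term has size at most $Q/4+CK_1|\chi|^2|y_f|^2\varphi$. Hence
$$B_1\ge Q-Cd^3.\tag{12}$$

Put $\kappa=\epsilon/(\sqrt Kt^2)$. The hypothesis on $\epsilon$ gives $\kappa\le C/C_1$. Since $Q\ge cK|s|^2\varphi$ and $\varphi\ge t$,
$$\Sigma:=\frac{\epsilon|s|+\epsilon^2|s|^2}\varphi\le C\kappa\sqrt{tQ}+C\kappa^2t^2Q\le C\kappa(t+Q).\tag{13}$$
We will also use $\epsilon|y_e|\le\epsilon|s|+\nu d$ and $\nu\le\epsilon$.

Write $\mathcal W(Y)=G(Z,Y)-\langle Z,Y\rangle$. By (P1), $|\mathcal W(Y)|\le C\nu\sqrt{G(Y)}$ whenever $Y$ is Hermitian of rank at most two.

**The term $B(h)$.** Let $L=xh^*+hx^*$, so that $X=L+hh^*$. Since $x^*h$ is real, $\|L\|_F^2\ge2d^2$. Since $r$ is small, $\|L\|_F\le1.01\|X\|_F$. Lemma 4.1(b) and (P2) then give
$$2d^2\le1.14\,\Gamma^2,\qquad G(L)\le1.2\,\Gamma^2.$$
In particular, $d\le\Gamma$ and $G(hh^*)\le C\Gamma^2$.

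We have $yh^*+hy^*=X+hh^*=2X-L$, and Cauchy–Schwarz gives $G(X,2X-L)\ge0.9\Gamma^2$. Moreover,
$$|G(Z,X+hh^*)|\le C(\epsilon|y_e|+\epsilon^2|y_e|^2+\nu\Gamma).$$
Using $\varphi\le4r$, we obtain
$$\frac2rB(h)\ge\frac{1.8\,\Gamma^2}r-C\Sigma-\frac{C\nu\Gamma}r.\tag{14}$$

**The term $B(g)$.** Split $yg^*+gy^*=(xg^*+gx^*)+(hg^*+gh^*)$. Properties (P1) and (P2) give
$$B(g)=2\operatorname{Re}(g^*Xx)-2\operatorname{Re}(g^*Zy)-\mathcal W(xg^*+gx^*)+O(\gamma\Gamma+\Gamma^2+\nu\Gamma).$$
We estimate the three main terms in turn. From $Xx=y_xy-x$,
$$2\operatorname{Re}(g^*Xx)=-2y_x(1-\alpha)\varphi+O(d^2)=-2(d^2/r+t)+O(d^2).$$
From $Zy=(\epsilon y_x+\epsilon^2y_e)e+\epsilon y_ex$,
$$|g^*Zy|\le C\Sigma+Cd^2.$$
Finally, $g=-(1+\alpha)y_xf+g'$ with $\|g'\|\le C(|s|/\varphi+d)$. Since $\langle Z,xf^*+fx^*\rangle=0$, (P4) gives
$$-\mathcal W(xg^*+gx^*)\ge0.9c_0\nu-C\Sigma-C\nu d.$$

**Adding the terms.** Combine these bounds with (12) and (14):
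$$\mathcal J'(y)[w]\ge\frac{0.6\,\Gamma^2}r+Q+0.9c_0\nu-2t-C\Big(\Sigma+\Gamma^2+\gamma\Gamma+\frac{\nu\Gamma}r\Big).$$
For $C_1$ large, (13) gives $C\Sigma\le t+Q$, and $C\Gamma^2\le0.1\Gamma^2/r$. Minimizing the remaining quadratic in $\Gamma$, and using $t=c_0\nu/6$,
$$\mathcal J'(y)[w]\ge0.4c_0\nu-C\big(r\gamma^2+\nu^2/r\big)\ge\big(0.4c_0-2C/C_1\big)\nu>0.\qquad∎$$
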